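\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\ehat}{\widehat{e}}
\newcommand{\lhat}{\widehat{\ell}}
\newcommand{\qhat}{\widehat{q}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\appref}[1]{Appendix~\ref{#1}}

\title{Bandits with Switching Costs and Hidden Markov Losses: $T^{5/8}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much dependence a loss process needs in order to make the multi-armed bandit problem with switching costs hard. The attainable regret is about $\sqrt{T}$ when the losses are i.i.d., and about $T^{2/3}$ when they are arbitrary. We show that a third rate appears when the losses come from an unknown hidden Markov chain with a fixed number of states. A chain with five states and binary losses already forces $\Omega(T^{5/8})$ regret. No fixed number of states forces a larger exponent: for every $\delta>0$ we give a strategy with regret $\Ocal(T^{5/8+\delta})$, which needs no assumption on mixing, ergodicity or observability. The lower bound hides the better action behind rare disagreements between the actions, timed so that the player cannot profit from them. The upper bound rests on a family of nonlinear estimators that compare two actions with a single switch and are unbiased on every loss sequence.
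\end{abstract}

\section{Introduction}
The multi-armed bandit problem with switching costs is a game of $T$ rounds between a randomized player, who has $K$ actions, and an adversary. Before play starts, the adversary fixes loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$. On round $t$ the player picks an action $X_t$ and sees the single number $\ell_t(X_t)$. The player pays this loss, and one more unit if $X_t\neq X_{t-1}$. Performance is measured by the \emph{regret}
\[
R_T ~=~ \sum_{t=1}^T \ell_t(X_t)+\sum_{t=2}^T\Ind{X_t\neq X_{t-1}}-\min_{x}\sum_{t=1}^T\ell_t(x)~.
\]

Cesa-Bianchi, Dekel and Shamir \cite{CDS13} found that the difficulty of this game is governed by the way the losses depend on each other over time. Against i.i.d.\ losses, they obtained regret $\widetilde\Ocal(\sqrt T)$. Against losses that follow a Gaussian random walk, which they allowed to leave $[0,1]$, they proved a lower bound of $\Omega(T^{2/3})$. The first adversary remembers nothing about the losses it has produced, and the second remembers a real number. This paper is about the adversaries in between, which remember a fixed number of bits.

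Formally, an \emph{$N$-state source} consists of a set of at most $N$ states, an initial state $S_0$, and a kernel $\kappa$ that maps each state to a distribution over pairs (next state, output). Given the past, the pair $(S_t,\ell_t)$ is drawn from $\kappa(S_{t-1})$. A \emph{hidden Markov adversary} takes its loss vectors from such a source. It is oblivious, since the states do not react to the player. The player knows $T$, $K$ and $N$, but does not know the kernel and does not see the states. The case $N=1$ is the i.i.d.\ adversary. We study
\[
R^\star(T,K,N) ~=~ \inf_{\text{players}}~\sup_{N\text{-state sources}}\E[R_T]~.
\]
As in any minimax problem, the worst source may depend on $T$.

For example, think of a radio that listens to one channel at a time and loses a packet whenever it retunes. The quality of all channels depends on a few unobserved conditions, such as which neighboring devices are active. There are only a few conditions, but they may change on very different time scales, and the radio knows none of these scales.

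\subsection{The Current State of the Art}
With full-information feedback, dependence does not affect the rate. The regret with switching costs is $\Theta(\sqrt T)$ for both i.i.d.\ and arbitrary losses \cite{KV05}. The same is true with bandit feedback when switching is free \cite{ACFS02}.

With bandit feedback and switching costs, the i.i.d.\ bound of \cite{CDS13} is $\Ocal(\sqrt{T\log\log\log T})$, and \cite{PRCS16} removes the iterated logarithm for two actions. For arbitrary losses, mini-batching gives $\Ocal(T^{2/3})$ \cite{ADT12}. Dekel, Ding, Koren and Peres \cite{DDKP14} proved a lower bound of $\Omega(T^{2/3}/\log T)$ with losses in $[0,1]$, and Gan \cite{Gan26} recently showed that the exact order is $(T/\log T)^{2/3}$. Both lower bounds use a multi-scale random walk, which keeps track of about $\log T$ real numbers.

Markovian losses are the subject of the literature on restless bandits \cite{TL12,ORAM12} and on regime switching bandits \cite{ZXCG21}. The work of \cite{HBAV26} treats unobserved states together with players that rarely switch. The guarantees in this literature involve mixing times or other parameters of the chain, so they do not give a rate that is uniform over all $N$-state sources. To our knowledge, the best bounds on $R^\star(T,K,N)$ for fixed $K$ and $N$ are the two inherited ones, $\Omega(\sqrt T)$ and $\Ocal\bigl((T/\log T)^{2/3}\bigr)$.

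\subsection{Our Contribution}
\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
& i.i.d. & hidden Markov, fixed $N\ge5$ & arbitrary\\
\hline\hline
\rule{0pt}{3ex}upper bound & $\sqrt T$ & $T^{2/3}~\rightarrow~\boldsymbol{T^{5/8+o(1)}}$ & $T^{2/3}$\\
\hline
\rule{0pt}{3ex}lower bound & $\sqrt T$ & $\sqrt T~\rightarrow~\boldsymbol{T^{5/8}}$ & $T^{2/3}$\\
\hline
\end{tabular}
\caption{Regret with bandit feedback and switching costs, for fixed $K$ and ignoring logarithmic factors. Bold entries are proved here.}
\label{tbl}
\end{table}

We show that neither inherited bound has the right exponent (see Table~\ref{tbl}).
\begin{itemize}
\item We construct five-state sources, with two actions and losses in $\{0,1\}$, that force $\Omega(T^{5/8})$ regret.
\item We show that the same bound holds when the loss vectors themselves form a Markov chain, with ten states.
\item For every $N$ and $\delta>0$, we give a strategy with regret $\Ocal(K^{3/8}T^{5/8+\delta})$ against all $N$-state sources.
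\end{itemize}
Together, these results give
\[
R^\star(T,K,N) ~=~ T^{5/8+o(1)}\qquad\text{for all fixed $K\ge2$ and $N\ge5$.}
\]

This marks how far each of the two results of \cite{CDS13} can be extended. Their $\widetilde\Ocal(\sqrt T)$ bound fails once the loss process has three bits of memory. In particular, three bits are enough to separate bandit feedback from full information by a power of $T$. Their $T^{2/3}$ bound, on the other hand, cannot be approached by any process with a bounded number of states, however its time scales are arranged.

Several of our tools come from earlier work. Charging relative entropy to switches is the method of \cite{CDS13,DDKP14}. Comparing two actions across a randomly placed switch, and paying for part of the resulting variance with \emph{detours}, are ideas of \cite{Gan26}. The estimator in that paper is linear and saves a logarithmic factor. Our algorithm also uses mirror descent with the log-barrier \cite{FLLST16,WL18} and exponential weights for the square loss \cite{CBL06}. The five-state source and the nonlinear estimators are, as far as we know, new.

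\section{Lower Bounds}

\subsection{$\Omega(T^{5/8})$ with Five Hidden States}\label{sec:construction}
Two actions suffice. For larger $K$, the extra actions can be copies of action $2$.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For every $T\ge5$ there are two five-state sources with outputs in $\{0,1\}^2$ such that every player has $\E[R_T]\ge c\,T^{5/8}$ against at least one of them.
\end{theorem}

We describe the sources and the idea here, and give the proof in \appref{app:lower}. Set
\[
D=T^{1/8},\qquad \lambda=\frac{1}{100D},\qquad \epsilon=\frac{c_1}{D^2},
\]
where $c_1\le 1/4$ is a small constant. The first source uses $(\theta_1,\theta_2)=(\frac12-\epsilon,\frac12+\epsilon)$, and the second exchanges these two values.

Each round is a \emph{tick} with probability $1/D$, independently of everything else. Period $k$ starts at the $k$-th tick and lasts until just before the next one. The source keeps a flag, which is initially up, and all losses are zero before the first tick. At the start of period $k\ge1$ the source takes the following steps.
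\begin{enumerate}
\item If the flag is down, raise it with probability $\lambda$. If it is still down, the period is \emph{low}.
\item If the flag is now up, lower it with probability $\lambda$. The period is \emph{mixed} if the flag was lowered in this step, and \emph{high} if it stays up.
\item Give each action $x$ a bit $B_k(x)$. Both bits are $1$ in a high period and $0$ in a low period. In a mixed period exactly one action gets a $1$, and this is action $x$ with probability $\theta_x$.
\item Draw a fair bit $C_k$. Throughout the period, action $x$ has loss $L_k(x)=C_kB_k(x)$.
\end{enumerate}
The state consists of the flag and the current loss vector. Only five combinations occur:
\[
(\text{up},00),\quad(\text{up},11),\quad(\text{down},00),\quad(\text{down},01),\quad(\text{down},10)~.
\]

The average gap between the actions is of order $\epsilon\lambda\approx D^{-3}$, so failing to identify the better action costs about $T/D^3=D^5=T^{5/8}$. The construction closes three routes around this cost.

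First, the player might learn without switching. However, the bits of a single action form a two-state Markov chain that flips with probability about $\lambda$, and $\epsilon$ changes this probability by only about $\epsilon\lambda^2$. Each period thus yields information of order $\epsilon^2\lambda^3$, and all $D^7$ periods together yield a small constant.

Second, the player might switch in order to compare the actions. This helps mainly in mixed periods. The coins $C_k$ make these impossible to recognize in time, because both loss values are also common in high periods. A switch therefore yields information of order $\epsilon^2\lambda$, and about $D^5$ switches are needed.

Third, the player might make up for the regret by moving to the cheaper action during mixed periods. A successful move saves about $D$, but a move succeeds with probability $\Ocal(\lambda)$. We chose $\lambda D$ small, so this does not pay for the switch.

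\subsection{$\Omega(T^{5/8})$ with Markovian Loss Vectors}
The adversary does not need any state beyond the loss vector. Since the player sees one coordinate at a time, the flag can be split between the two coordinates with a one-time pad.

\begin{theorem}\label{thm:markov}
\thmref{thm:lower} also holds, with $2c/3$ in place of $c$, for two sources in which $\ell_1,\ell_2,\dots$ is itself a time-homogeneous Markov chain on ten points of $[0,1]^2$.
\end{theorem}
The short proof is at the end of \appref{app:lower}.

\section{Upper Bounds}
We now show that the exponent $5/8$ cannot be raised. The main step is an estimation result, which we then combine with a bandit algorithm. From here on, constants in $\Ocal(\cdot)$ may depend on $N$ and $\delta$, but not on the source.

\subsection{Comparing Two Actions with One Switch}\label{sec:est}
Let $n$ be a power of two, and let $y,y'\in[0,1]^n$ be the losses of two actions over $n$ steps. A player who moves from the first action to the second after step $t\in\{0,\dots,n\}$ observes the \emph{hybrid}
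\[
h_t(y,y')=(y_1,\dots,y_t,y'_{t+1},\dots,y'_n)~.
\]
A \emph{decomposition} of a function $F:[0,1]^n\to\mathbb{R}$ is a list of functions $g=(g_0,\dots,g_n)$ such that
\[
F(y')-F(y)=\sum_{t=0}^n g_t\bigl(h_t(y,y')\bigr)\qquad\text{for all }y,y'.
\]
Let $\omega_t=\gcd(t,n)/n$, so that $\omega_0=\omega_n=1$. The \emph{size} of $g$ is $\max_t\sup|g_t|/\omega_t$. We define the \emph{energy} of $g$, and a distance $d$, by
\[
\Ecal_g(y,y')=\sum_{t=0}^n\frac{g_t\bigl(h_t(y,y')\bigr)^2}{\omega_t}~,\qquad d(y,y')^2=\frac1n\sum_{i=1}^n(y_i-y'_i)^2~.
\]
Put $Z=\sum_t\omega_t=2+\frac12\log_2n$. If the switching time $\tau$ equals $t$ with probability $\omega_t/Z$, then
\begin{equation}\label{eq:est}
e(g)=\frac{Z}{\omega_\tau}\,g_\tau\bigl(h_\tau(y,y')\bigr)
\end{equation}
has mean $F(y')-F(y)$ and second moment $Z\Ecal_g(y,y')$. Its absolute value is at most $Z$ times the size of $g$. We are interested in the case where $F$ is the average, $\bar y=\frac1n\sum_iy_i$.

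\begin{theorem}\label{thm:est}
Fix $N$ and $\delta>0$. For every sufficiently large power of two $n$, there is a set $\Gcal$ of $n^{\Ocal(1)}$ decompositions of the average, each of size at most $n^\delta$, with the following property. For every $N$-state kernel with outputs in $[0,1]$ there is a $g\in\Gcal$ such that, from every initial state, with probability at least $1-1/n$ the vector $y$ of the first $n$ outputs satisfies
\[
\Ecal_g(y,y')~\le~n^\delta\bigl(n^{-1/2}+d(y,y')^2\bigr)\qquad\text{for all }y'\in[0,1]^n.
\]
\end{theorem}

The proof is in \appref{app:est}, and goes roughly as follows. At a suitable time scale, the local averages of a finite-state source stay close to one of $N$ levels and seldom move between them. We split the average into two parts by rounding the local averages to these levels. The rounded part is insensitive to almost every coordinate, so it has a decomposition of small energy. The remainder has small amplitude. Each part is again the output of an $N$-state source, on a longer time scale, so we can split it again. The product of squared amplitude, energy and time scale hardly grows along the way. At time scale $n$, every part therefore has either squared amplitude or energy at most about $n^{-1/2}$, and either one suffices.

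\subsection{$\Ocal(T^{5/8+\delta})$ with Any Fixed Number of States}
Assume $\delta\le1/4$. Let $D$ be the largest power of two with $KD^8\le T$, and let $n=D^2$. The player divides the game into $J=\lfloor T/D^3\rfloor$ epochs, each consisting of $n$ \emph{segments} of $D$ rounds, and keeps the last action on any remaining rounds. Let $y_j(x)\in[0,1]^n$ list the average losses of action $x$ on the segments of epoch $j$. Take $\Gcal$ from \thmref{thm:est}, and set
\[
G=Zn^\delta,\qquad \eta=\frac{1}{16GD^2}~.
\]
If $n$ is too small for \thmref{thm:est}, or if $G>D$, the player simply keeps one action throughout.

Otherwise, the player maintains a distribution $p_j$ over actions, with $p_1$ uniform. In epoch $j$, the player draws $a_j$ and $b_j$ independently from $p_j$, and tosses a fair coin to choose between two plans.
\begin{itemize}
\item \emph{Probe.} Draw $\tau$ as in Section~\ref{sec:est}. Play $a_j$ on the first $\tau$ segments and $b_j$ on the others. For each $g\in\Gcal$, compute the estimate $e_j(g)$ of \eqref{eq:est} from the observed hybrid of $y_j(a_j)$ and $y_j(b_j)$. Let $\ehat_j$ be the weighted average of these estimates, with weights proportional to $\exp\bigl(-\sum_i e_i(g)^2/(2G^2)\bigr)$. The sum runs over the earlier probes $i$ with $a_i=a_j$. Set $\lhat_j(x)=2\,\ehat_j\Ind{x=b_j}/p_j(x)$.
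\item \emph{Detour.} Play $a_j$, and pick a round $r$ of the epoch uniformly at random. After round $r$, with probability $\ell_r(a_j)$, play $b_j$ for the rest of the current segment and then return to $a_j$. Set $\lhat_j=0$.
\end{itemize}
Finally, $p_{j+1}$ is the distribution $p$ that minimizes $\eta\langle p,\lhat_j\rangle+\Psi(p,p_j)$, where
\[
\Psi(p,p')=\sum_x\left(\frac{p(x)}{p'(x)}-1-\ln\frac{p(x)}{p'(x)}\right).
\]

\begin{theorem}\label{thm:upper}
Fix $N$ and $\delta\in(0,1/4]$. For all $T\ge K\ge2$, this strategy has $\E[R_T]=\Ocal\bigl(K^{3/8}T^{5/8+\delta}\bigr)$ against every $N$-state source.
\end{theorem}

The proof is in \appref{app:upper}. The player never identifies the source. All estimates $e_j(g)$ are unbiased, so it is enough to learn which of them has a small second moment. That moment is about $1/D+d^2$, where $d$ is the distance between $y_j(a_j)$ and $y_j(b_j)$. When $d$ is large, the two actions disagree over whole segments. A detour then saves about $Dd^2$, which pays for the extra variance.

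\section{Discussion}
For bandits with switching costs, we found that the regret exponent against hidden Markov losses is $5/8$ for every fixed number of states $N\ge5$. The two bounds involve the same three time scales. Disagreements between the actions last $T^{1/8}$ rounds, the slow part of the process changes every $T^{1/4}$ rounds, and the player switches every $T^{3/8}$ rounds.

Our bounds differ by a factor $T^{o(1)}$, and the constants in \thmref{thm:upper} grow very quickly with $N$ and $1/\delta$. We do not know whether the regret is $\Ocal(T^{5/8})$ for fixed $N$, or whether the factor $K^{3/8}$ is needed. For $N\in\{2,3,4\}$, our results only place the exponent between $1/2$ and $5/8$. Finally, \thmref{thm:upper} shows that $N$ must grow with $T$ before the exponent can exceed $5/8$, and it would be interesting to know how fast.

\newpage
\appendix
\noindent{\huge\bf Appendices}

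\section{Proofs of Lower Bounds}\label{app:lower}
All constants in this appendix are absolute. Let $\Pr_x$ be the source of Section~\ref{sec:construction} with $\theta_x=\frac12-\epsilon$, let $Q$ be the number of switches, and put
\[
r_x=\E_x\left[Q+\sum_{t=1}^T\bigl(\ell_t(X_t)-\ell_t(x)\bigr)\right]~\le~\E_x[R_T]~.
\]
We will prove that $r_1+r_2\ge2c\,T^{5/8}$. The left side is linear in the player's randomization, so we may take the player to be deterministic.

Let $n_k$ be the number of rounds of period $k$ that fall within the game, and let $I_k$ be the action played on its first round. A switch is \emph{inside} the period if it occurs on any of its other rounds. Let $Y_k=B_k(I_k)$ and $Y_0=1$, and define
\[
W_x=\sum_{k\ge1}n_k\Ind{Y_{k-1}=1,\;I_k=x}~.
\]
The \emph{outcome} $\Omega_k$ of period $k$ takes one of four values: high, mixed with $Y_k=1$, mixed with $Y_k=0$, and low. Suppose we condition on information about the ticks and the earlier periods that determines $I_k$. If $\alpha$ is the conditional probability that period $k$ is not low, then the four outcomes have probabilities
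\begin{equation}\label{eq:law}
\alpha(1-\lambda),\qquad\alpha\lambda\theta,\qquad\alpha\lambda(1-\theta),\qquad1-\alpha,\qquad\text{where }\theta=\theta_{I_k}.
\end{equation}
The coin $C_k$ is independent of $\Omega_k$, and $L_k(I_k)=C_kY_k$. Hence, under the same conditioning,
\begin{equation}\label{eq:both}
\Pr\bigl(L_k(I_k)=v\bigr)\ge\alpha/3\qquad\text{for both }v\in\{0,1\}.
\end{equation}

The first lemma shows that the player cannot profit from mixed periods.

\begin{lemma}\label{lem:regret}
We have $r_1\ge\frac12\E_1[Q]+\epsilon\lambda\max\{0,\,\E_1[W_2]-\lambda T\}$. The same holds with $1$ and $2$ exchanged.
\end{lemma}
\begin{proof}
We first charge the player $L_k(I_k)$ on every round of period $k$, and then account for what is saved by switching inside periods.

Condition on all ticks and on all draws of the earlier periods. Then $\alpha=1$ if the flag is up when period $k$ arrives, and $\alpha=\lambda$ otherwise. The conditional mean of $L_k(2)-L_k(1)$ is $\frac12\alpha\lambda(\theta_2-\theta_1)=\alpha\lambda\epsilon$. Therefore
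\[
\E_1\sum_kn_k\bigl(L_k(I_k)-L_k(1)\bigr)~\ge~\epsilon\lambda\;\E_1\sum_kn_k\Ind{\text{flag up before period }k,\;I_k=2}~.
\]
If $Y_{k-1}=1$, then either the flag is up before period $k$ or period $k-1$ was mixed. Given the ticks, the latter has probability at most $\lambda$. So the right side is at least $\epsilon\lambda\max\{0,\E_1[W_2]-\lambda T\}$.

Next, condition only on the history before period $k$, on its starting round, and on $L_k(I_k)$. These determine the round $t$, if there is one, on which the player would first switch inside the period should it last that long. By \eqref{eq:both}, the conditional probability that $L_k(1)\neq L_k(2)$ is at most $(\alpha\lambda/2)/(\alpha/3)\le2\lambda$. Later ticks are independent of $L_k$. So this bound persists if we also condition on the period reaching round $t$, and the number of its rounds from $t$ onward is then independent of $L_k$ with mean at most $D$. Thus, given that there is a switch inside period $k$, the expected saving in that period is at most $2\lambda D\le\frac12$. The total expected saving is at most $\frac12\E_1[Q]$.
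\end{proof}

To bound what the player learns, we reveal somewhat more than the player sees. The \emph{record} $O_k$ of period $k$ consists of $(C_k,Y_k)$, together with $\Omega_k$ if there is a switch inside the period. Note that $I_k$, $C_k$ and $\Omega_k$ determine both losses of the period. By induction, the ticks and the records determine all of the player's observations and actions, and hence also $W_1$ and $W_2$.

\begin{lemma}\label{lem:kl}
For some constant $c_0$, the relative entropy from $\Pr_1$ to $\Pr_2$ of the ticks and the records is at most
\[
c_0\,\epsilon^2\left(\lambda^3\,\frac TD+\lambda\bigl(\E_1[Q]+1\bigr)\right).
\]
\end{lemma}
\begin{proof}
The ticks have the same law under both sources. By the chain rule, it suffices to bound the relative entropy $H_k$ between the two conditional laws of $O_k$, given all ticks and $O_1,\dots,O_{k-1}$, and then to take $\E_1\sum_kH_k$. Under this conditioning, $O_k$ is a function of $(\Omega_k,C_k)$, and it is the same function for both sources.

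We first show that
\begin{equation}\label{eq:crude}
H_k=\Ocal(\alpha\lambda\epsilon^2),
\end{equation}
where $\alpha$ is computed under $\Pr_1$. By data processing, it suffices to compare the two laws in \eqref{eq:law}. We use the fact that the relative entropy from $p$ to $p'$ is at most $\sum_i(p_i-p'_i)^2/p'_i$. The record $O_{k-1}$ puts us in one of three cases.
\begin{itemize}
\item $Y_{k-1}=0$, or period $k-1$ is recorded as mixed. Then $\alpha=\lambda$ under both sources. Only the two middle probabilities in \eqref{eq:law} differ. They are at least $\lambda^2/4$ and they differ by $2\lambda^2\epsilon$, which gives $\Ocal(\lambda^2\epsilon^2)$.
\item $k=1$, or period $k-1$ is recorded as high. Then $\alpha=1$ under both sources, and the same calculation gives $\Ocal(\lambda\epsilon^2)$.
\item $k\ge2$, $Y_{k-1}=1$, and $\Omega_{k-1}$ is not recorded. Whether it is recorded is determined by $(C_{k-1},Y_{k-1})$, the ticks and the earlier records, so this fact carries no further information. By \eqref{eq:law}, the odds that period $k-1$ was high rather than mixed are $(1-\lambda):\lambda\theta'$, where $\theta'=\theta_{I_{k-1}}$. Hence
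\begin{equation}\label{eq:alpha}
\alpha=\frac{1-\lambda+\lambda^2\theta'}{1-\lambda+\lambda\theta'}~.
\end{equation}
For $\theta'\in[\frac14,\frac34]$ we have $\frac12\le\alpha\le1-\lambda/5$ and $|\partial\alpha/\partial\theta'|\le\lambda$. So all four probabilities are $\Omega(\lambda)$ and differ by $\Ocal(\lambda\epsilon)$, which gives $\Ocal(\lambda\epsilon^2)$.
\end{itemize}
This proves \eqref{eq:crude}. We now sort the periods into three kinds. The kind of period $k$ is determined by the ticks and the earlier records.

\emph{(i) For at least one value of $L_k(I_k)$, the player would switch inside period $k$.} By \eqref{eq:both}, such a switch has conditional probability at least $\alpha/3$. By \eqref{eq:crude}, $H_k$ is at most $\Ocal(\lambda\epsilon^2)$ times this probability. These periods contribute $\Ocal(\lambda\epsilon^2\,\E_1[Q])$ in total.

\emph{(ii) Case (i) fails, and either $k=1$, or there was a switch inside period $k-1$, or there is one on the first round of period $k$.} There are at most $Q+1$ such periods, and each contributes $\Ocal(\lambda\epsilon^2)$.

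\emph{(iii) All other periods.} Here $O_k=(C_k,Y_k)$, $I_k=I_{k-1}$, and $\Omega_{k-1}$ is not recorded. The probability that $Y_k=1$ is $\alpha(1-\lambda+\lambda\theta)$. This equals $\lambda(1-\lambda)+\lambda^2\theta$ if $Y_{k-1}=0$. If $Y_{k-1}=1$, then by \eqref{eq:alpha} with $\theta'=\theta$ it equals $1-\lambda+\lambda^2\theta$. In both cases it differs between the sources by $2\lambda^2\epsilon$, and each value of $Y_k$ has probability at least $\lambda/2$. Thus $H_k=\Ocal(\lambda^3\epsilon^2)$. The expected number of periods is $T/D$, which completes the proof.
\end{proof}

\begin{proof}[Proof of \thmref{thm:lower}]
Choose $c_1\le1/4$ so that $c_0c_1^2\le1/32$. If $\E_1[Q]\ge D^5$, then \lemref{lem:regret} gives $r_1+r_2\ge D^5/2$. Otherwise, since $T=D^8$, the bound of \lemref{lem:kl} is at most $c_0c_1^2$. By Pinsker's inequality, the two laws of the ticks and records are then within $1/8$ in total variation. As $0\le W_1\le T$, we get $\E_2[W_1]\ge\E_1[W_1]-T/8$.

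Each period maps the probability $p$ that the flag is up to $(1-\lambda)\bigl(p+(1-p)\lambda\bigr)$. This map is increasing and does not decrease $1/3$. So, given the ticks, the flag is up before each period with probability at least $1/3$, and in that case $Y_{k-1}=1$. The expected number of rounds before the first tick is at most $D$, and $D\le T/4$. Hence $\E_1[W_1+W_2]\ge T/4$. By \lemref{lem:regret},
\[
r_1+r_2~\ge~\epsilon\lambda\bigl(\E_1[W_2]+\E_2[W_1]-2\lambda T\bigr)~\ge~\epsilon\lambda T\left(\frac14-\frac18-\frac1{50}\right)~\ge~\frac{c_1}{1000}\,D^5~.
\]
Since $D^5=T^{5/8}$, the theorem holds with $c=c_1/2000$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:markov}]
On each round draw a fresh fair bit $\beta_t(1)$. Let $\beta_t(2)=\beta_t(1)$ if the flag is up, and $\beta_t(2)=1-\beta_t(1)$ otherwise. Put $\ell'_t(x)=\frac23\ell_t(x)+\frac13\beta_t(x)$. The vector $\ell'_t$ is in one-to-one correspondence with the pair $(S_t,\beta_t(1))$, so it forms a Markov chain on ten points. The observed bits $\beta_t(X_t)$ are i.i.d.\ and independent of the original source. A player for the new game is therefore a randomized player for the original one. The added bits contribute nothing to the expected loss relative to a fixed action, and the switching costs are unchanged. So each new $r_x$ is at least $2/3$ times the original one.
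\end{proof}

\section{Proof of \thmref{thm:est}}\label{app:est}
Fix an integer $C\ge\max\{12,\,2N+3,\,5/\delta\}$, and let $k^*=(N^2+1)(N^2+2)$. We use the scales
\[
\mu_k=\mu_0^{\,C^k},\qquad k=0,\dots,k^*,
\]
where $\mu_0$ is the largest power of two for which $\mu_{k^*}\le n^{1/C}$. Thus $\mu_0\ge n^{\Omega(1)}$. Throughout, $n$ is large in terms of $N$ and $C$.

We call an event \emph{typical} if, from every initial state, it fails with probability at most $\exp(-n^{\Omega(1)})$. The implied constant depends only on $N$ and $C$. An intersection of polynomially many typical events is typical, and we will iterate this fact only $\Ocal(1)$ times.

The first lemma separates the fast transitions of a chain from the slow ones, in the spirit of \cite{SA61}. It is the only step that uses the bound on the number of states.

\begin{lemma}\label{lem:levels}
For every $N$-state kernel with outputs $x_1,x_2,\ldots\in[-1,1]$, there are $M\in\{\mu_1,\dots,\mu_{k^*-1}\}$ and a set of at most $N$ \emph{levels} with the following properties. The levels are multiples of $1/n$ in $[-1,1]$, at least $1/M$ apart. With $A=M^C$, typically there is a sequence of levels $m_1,\dots,m_A$ that changes value at most $M$ times and satisfies
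\begin{equation}\label{eq:levels}
\Bigl|\sum_{i\in I}(x_i-m_i)\Bigr|\le M\sqrt{|I|}\qquad\text{for every interval }I\subseteq\{1,\dots,A\}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Choosing the levels.} There are at most $N^2$ transition probabilities between states. So for some $j\le k^*-N^2-2$, none of them lies strictly between $1/\mu_{j+N^2+2}$ and $1/\mu_j$. Put $\mu=\mu_j$. Call a transition \emph{common} if its probability is at least $1/\mu$, and \emph{rare} otherwise. Since $\mu\ge N$, every state has a common transition. The \emph{pruned} kernel is the original kernel conditioned on making a common transition. The words recurrent and transient refer to the pruned kernel.

In each recurrent class fix a state $s_0$, and let $\nu\ge1$ be the first positive time at which the pruned chain is at $s_0$. From any state of the class, $\nu\le N$ has probability at least $\mu^{-N}$. Hence $\E_s[\nu]\le N\mu^N$. For $s$ in the class, define under the pruned kernel
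\[
m(s)=\frac{\E_{s_0}\sum_{i\le\nu}x_i}{\E_{s_0}[\nu]}~,\qquad\phi(s)=\E_s\sum_{i\le\nu}\bigl(x_i-m(s)\bigr)~.
\]
Then $|\phi|\le2N\mu^N$ and $\phi(s_0)=0$. Conditioning on the first step gives the Poisson equation
\begin{equation}\label{eq:poisson}
\phi(s)=\E_s\bigl[x_1-m(s)+\phi(S_1)\bigr]~.
\end{equation}
On transient states, put $m=\phi=0$.

Round the values of $m$ to multiples of $1/n$. The rounded values have at most $N^2$ pairwise distances. So for some $k\in\{j+1,\dots,j+N^2+1\}$, no distance lies strictly between $1/\mu_{k+1}$ and $1/\mu_k$. Put $M=\mu_k$, so that $A=\mu_{k+1}$. Take as levels a maximal subset of the rounded values that are at least $1/M$ apart. Every value of $m$ is then within $1/A+1/n\le2/A$ of a level. Let $m_i$ be this level for the value $m(S_{i-1})$.

\emph{Bounding the deviations.} We return to the original kernel. Call step $i$ \emph{regular} if $S_{i-1}$ is recurrent and the transition to $S_i$ is common. Each step makes a rare transition with conditional probability at most $N/A$. The probability of $\mu$ or more rare transitions in $A$ steps is therefore at most $N^\mu/\mu!$. From any state, a recurrent state is reached within $N$ steps with probability at least $\mu^{-N}$. So, except with probability $Ae^{-\mu}$, every run of transient states has length $\Ocal(\mu^{N+1})$. Each such run starts at time $0$ or with a rare transition. Typically, then, only $\Ocal(\mu^{N+2})\le M$ steps are irregular. The value $m(S_i)$ changes only on irregular steps, which bounds the number of changes of level.

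Let $\xi_i=x_i-m(S_{i-1})+\phi(S_i)-\phi(S_{i-1})$, so that $|\xi_i|\le6N\mu^N$. By \eqref{eq:poisson}, the variables $\xi_i\Ind{i\text{ regular}}$ are martingale differences. By Azuma's inequality and a union bound, typically their sum over every interval $I$ is at most $6N\mu^{N+1}\sqrt{|I|}$ in absolute value. The irregular steps add $\Ocal(\mu^{2N+2})$. The terms in $\phi$ telescope to $\Ocal(\mu^N)$, and replacing $m(S_{i-1})$ by $m_i$ costs at most $2$. Since $M\ge\mu^{2N+3}$, \eqref{eq:levels} follows.
\end{proof}

We now collect some rules for building decompositions. We use the definitions of Section~\ref{sec:est} for vectors of any length $w$ that is a power of two, with $w$ in place of $n$. Decompositions can be added and subtracted, and both the size and the square root of the energy are subadditive. Every $F$ has the \emph{trivial} decomposition, in which $g_0=F$, $g_w=-F$, and all other $g_t$ vanish. Its size is $\sup|F|$ and its energy is $F(y)^2+F(y')^2$.

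For a vector $y$ of length $Aw$, write $y^1,\dots,y^A$ for its consecutive blocks of length $w$. A function is \emph{multi-affine} if it is affine in each argument separately.

\begin{lemma}\label{lem:chain}
Let $g$ be a decomposition of $F:[0,1]^w\to[-\sigma,\sigma]$, and let $A$ be a power of two. Let $P$ be multi-affine on $[-\sigma,\sigma]^A$, with $|\partial_iP|\le b/A$ for all $i$. Then the function $P\bigl(F(y^1),\dots,F(y^A)\bigr)$ has a decomposition whose size is at most $2b$ times that of $g$, and whose energy is at most
\[
2A\sum_{i=1}^A\gamma_i^2\,\Ecal_g(y^i,y'^i),\qquad\text{where }\gamma_i=\partial_iP\bigl(F(y^1),\dots,F(y^i),F(y'^{i+1}),\dots,F(y'^A)\bigr).
\]
\end{lemma}
\begin{proof}
Replace the blocks of $y$ by those of $y'$ one at a time, starting from the last. Since $P$ is multi-affine, the total change is
\[
\sum_{i=1}^A\gamma_i\bigl(F(y'^i)-F(y^i)\bigr)=\sum_{i=1}^A\sum_{s=0}^w\gamma_i\,g_s\bigl(h_s(y^i,y'^i)\bigr)~.
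\]
The derivative $\partial_iP$ does not depend on its $i$-th argument. So the term indexed by $(i,s)$ is a function of $h_t(y,y')$, where $t=(i-1)w+s$, and we assign it to this $t$. Each $t$ receives at most two terms. Also $\gcd(t,Aw)\ge\gcd(s,w)$, so the weight of $t$ is at least $1/A$ times the weight of $s$. Both bounds follow.
\end{proof}

Fix an $N$-state kernel with outputs in $[0,1]$. A \emph{component} of length $w$ and type $(\sigma,\rho,\Lambda)$ is a function $F$ on $[0,1]^w$, together with a decomposition $g$, such that:
\begin{enumerate}
\item[(a)] $|F|\le\sigma\le\Lambda$, the function $F$ is $\Lambda$-Lipschitz with respect to $d$, and $g$ has size at most $\Lambda$.
\item[(b)] Typically, the vector $y$ of the first $w$ outputs satisfies $\Ecal_g(y,y')\le\rho+\Lambda^2d(y,y')^2$ for all $y'$.
\end{enumerate}
Whenever $\rho>2\sigma^2$, we replace $g$ by the trivial decomposition and lower $\rho$ to $2\sigma^2$. So we may always assume
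\begin{equation}\label{eq:cap}
\rho\le2\sigma^2.
\end{equation}
The next lemma is the splitting step described in Section~\ref{sec:est}.

\begin{lemma}\label{lem:split}
Let $F$ be a component of length $w$ and type $(\sigma,\rho,\Lambda)$. There is an $M\in\{\mu_1,\dots,\mu_{k^*-1}\}$ such that, with $A=M^C$, the function $\bar F(y)=\frac1A\sum_{i=1}^AF(y^i)$ is the sum of two components of length $Aw$. Each has a type $(\sigma',\rho',M^2\Lambda)$ with
\[
A\,\sigma'^2\rho'~\le~M^7\sigma^2\rho~.
\]
\end{lemma}
\begin{proof}
The numbers $x_i=F(y^i)/\sigma$ are the outputs of an $N$-state source, whose states are $S_0,S_w,S_{2w},\dots$. Apply \lemref{lem:levels} to it, to obtain $M$ and the levels. By the Markov property, it is typical that the conclusion of that lemma holds and that all $A$ blocks of $y$ satisfy (b). Call such a $y$ \emph{good}. Put $L=M^5$, and divide $\{1,\dots,A\}$ into consecutive \emph{groups} of $L$ indices.

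\emph{Rounding to the levels.} Let $q:[-1,1]\to[-1,1]$ equal $m$ within distance $1/(4M)$ of each level $m$. Let it be linear between these zones and constant beyond the outermost ones. Then $q$ is $2$-Lipschitz. For $z\in[-1,1]^L$ define
\[
\qhat(z)=\E\left[q\Bigl(\frac{\zeta_1+\dots+\zeta_L}{L}\Bigr)\right],
\]
where the $\zeta_i\in\{-1,1\}$ are independent with means $z_i$. The function $\qhat$ is multi-affine. Its derivative $\partial_i\qhat$ is half the difference between its values at $z_i=1$ and $z_i=-1$, so $|\partial_i\qhat|\le2/L$.

If the average $\bar z$ is within $3/(16M)$ of a level $m$, then Hoeffding's inequality gives $|\qhat(z)-m|\le4e^{-M^3/512}\le A^{-2}$. Changing one coordinate moves $\bar z$ by at most $2/L\le1/(16M)$. Therefore, for every level $m$,
\begin{equation}\label{eq:flat}
|\bar z-m|\le\frac1{8M}\quad\Longrightarrow\quad|\qhat(z)-m|\le A^{-2}~\text{ and }~|\partial_i\qhat(z)|\le A^{-2}\text{ for all }i.
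\end{equation}
The rounded version of $\bar F$ is
\[
U(y)=\sigma\,\frac LA\sum_{\text{groups }I}\qhat\bigl((x_i)_{i\in I}\bigr)~.
\]
\lemref{lem:chain} applies to $\bar F$ with $b=1$ and to $U$ with $b=2$. Both functions are bounded by $\sigma$, are $2\Lambda$-Lipschitz, and receive decompositions of size at most $4\Lambda$.

\emph{The rounded part has small energy.} Let $y$ be good and let $y'$ be arbitrary. Write $d=d(y,y')$ and $d_i=d(y^i,y'^i)$, and let $d_I^2$ be the average of $d_i^2$ over a group $I$. Then $d^2$ is the average of the $d_i^2$, and also of the $d_I^2$. By \lemref{lem:chain}, the energy for $\bar F$ is at most $2(\rho+\Lambda^2d^2)$. For $U$ we have $|\gamma_i|\le2/A$, so the energy is at most
\begin{equation}\label{eq:energyU}
8\Lambda^2d^2+2A\rho\sum_i\gamma_i^2~.
\end{equation}
A single group contributes at most $8L\rho/A$ to the second term. We distinguish three kinds of groups.
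\begin{itemize}
\item Groups on which $m_i$ is not constant. There are at most $M$ of them, and they contribute at most $8M^6\rho/A$.
\item Groups with $\Lambda d_I>\sigma/(16M)$. By \eqref{eq:cap}, each of them satisfies $\rho\le512M^2\Lambda^2d_I^2$. Together they contribute $\Ocal(M^2\Lambda^2d^2)$.
\item All other groups. By \eqref{eq:levels}, the average of the $x_i$ over such a group is within $M/\sqrt L\le1/(16M)$ of a level. Replacing any of the blocks $y^i$ by $y'^i$ moves this average by at most $\Lambda d_I/\sigma\le1/(16M)$. So \eqref{eq:flat} gives $|\gamma_i|\le A^{-2}$, and these groups contribute at most $2\rho/A^2$.
\end{itemize}
Hence \eqref{eq:energyU} is $\Ocal\bigl(M^6\rho/A+M^2\Lambda^2d^2\bigr)$.

\emph{The remainder has small amplitude.} Let $y$ be good, and let $\bar m$ be the average of $m_1,\dots,m_A$. By \eqref{eq:levels}, $|\bar F(y)/\sigma-\bar m|\le M/\sqrt A$. Applying \eqref{eq:flat} to the groups on which $m_i$ is constant gives $|U(y)/\sigma-\bar m|\le2ML/A+A^{-2}$. Since $A\ge M^{12}$,
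\begin{equation}\label{eq:small}
|\bar F(y)-U(y)|~\le~\sigma_2:=\frac{2M\sigma}{\sqrt A}~.
\end{equation}

\emph{The two components.} Let $F_2$ be $\bar F-U$ clipped to $[-\sigma_2,\sigma_2]$. Let $V=\bar F-U-F_2$ be the part that was clipped off, and let $F_1=U+V$. Then $F_1+F_2=\bar F$, and so $|F_1|\le2\sigma$.

The function $V$ is bounded by $2\sigma$ and is $3\Lambda$-Lipschitz. By \eqref{eq:small} it vanishes at good $y$, so there its trivial decomposition has energy at most $9\Lambda^2d^2$. We decompose $F_1=U+V$ and $F_2=\bar F-U-V$ by combining the three decompositions. All sizes and Lipschitz constants are $\Ocal(\Lambda)$. For good $y$, the two energies are
\[
\Ocal\bigl(M^6\rho/A+M^2\Lambda^2d^2\bigr)\qquad\text{and}\qquad\Ocal\bigl(\rho+M^2\Lambda^2d^2\bigr)~.
\]
As $M$ exceeds any fixed constant, $F_1$ has type $\bigl(2\sigma,\,M^7\rho/(4A),\,M^2\Lambda\bigr)$ and $F_2$ has type $\bigl(\sigma_2,\,M^5\rho/4,\,M^2\Lambda\bigr)$. Both satisfy the stated inequality.
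\end{proof}

\begin{proof}[Proof of \thmref{thm:est}]
The function $F(y)=y$, with its trivial decomposition, is a component of length $1$ and type $(1,2,1)$. Starting from it, apply \lemref{lem:split} to every component of length at most $n^{1-1/C}$. Each split multiplies the length by a power of two between $\mu_0$ and $n^{1/C}$. We obtain a binary tree of depth $\Ocal(1)$, whose leaves have lengths $w$ that divide $n$ and exceed $n^{1-1/C}$.

Since $M=A^{1/C}$ in each split, a component of length $w$ in this tree satisfies
\[
w\,\sigma^2\rho\le2w^{7/C}\qquad\text{and}\qquad\Lambda=w^{2/C}.
\]
At a leaf, \eqref{eq:cap} gives $\rho^2\le2\sigma^2\rho\le4n^{8/C-1}$. That is, $\rho\le2n^{4/C-1/2}$.

Average each leaf over the $n/w$ blocks of a vector of length $n$. By construction, these averages sum to $\bar y$. By \lemref{lem:chain} with $b=1$, each has a decomposition of size at most $2\Lambda$ whose energy is typically at most $2(\rho+\Lambda^2d^2)$ for all $y'$. Their sum is a decomposition $g$ of $\bar y$ with size $\Ocal(n^{2/C})$, and typically
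\[
\Ecal_g(y,y')=\Ocal\Bigl(n^{4/C}\bigl(n^{-1/2}+d(y,y')^2\bigr)\Bigr)\qquad\text{for all }y'.
\]
Since $C\ge5/\delta$, this gives the required bounds for large $n$.

Let $\Gcal$ be the set of decompositions obtained in this way as the kernel varies. The identity that defines a decomposition, and the bound on its size, hold for all inputs. The kernel enters the construction only through the choice of $M$ and of the levels at each of the $\Ocal(1)$ nodes. There are $n^{\Ocal(1)}$ choices per node, so $|\Gcal|=n^{\Ocal(1)}$.
\end{proof}

\section{Proof of \thmref{thm:upper}}\label{app:upper}
If $n$ is too small for \thmref{thm:est}, or if $G>D$, then $T/K=\Ocal(1)$ and the claim follows from $R_T\le T$. Assume otherwise. Write $d_j=d\bigl(y_j(a_j),y_j(b_j)\bigr)$, and let $\bar y_j\in[0,1]^K$ be the vector of average losses in epoch $j$. We bound in turn the loss within an epoch, the second moments of the estimates, and the regret of the distributions $p_j$.

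\medskip\noindent\emph{The loss within an epoch.} Condition on all losses and on the play before epoch $j$. In a probe, the action on each round has law $p_j$, so the expected loss is $D^3\langle p_j,\bar y_j\rangle$. The same would be true of playing $a_j$ throughout.

To find the effect of a detour we use the covariance calculation of \cite{Gan26}. Condition on the segment that contains $r$, number its rounds $1,\dots,D$, and let $\Delta_s=\ell_s(b_j)-\ell_s(a_j)$. Given $a_j$ and $b_j$, the detour changes the expected loss by $\frac1D\sum_{r<s}\ell_r(a_j)\Delta_s$. The pair $(a_j,b_j)$ is exchangeable, so we may average this with the expression in which the two actions are exchanged. The result is
\[
-\frac1{2D}\sum_{r<s}\Delta_r\Delta_s~=~\frac1{4D}\sum_s\Delta_s^2-\frac D4\Bigl(\frac1D\sum_s\Delta_s\Bigr)^2.
\]
Its average over the segments is at most $\frac14-\frac D4d_j^2$. The detour plan is chosen with probability $1/2$, and every epoch contains at most three switches. The expected cost of epoch $j$, including switches, is thus at most
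\begin{equation}\label{eq:epoch}
D^3\,\E\langle p_j,\bar y_j\rangle+4-\frac D8\,\E[d_j^2]~.
\end{equation}

\medskip\noindent\emph{The second moments.} For each action $x$, the segment averages of its losses are the outputs of an $N$-state source. Let $g^x\in\Gcal$ be the decomposition that \thmref{thm:est} provides for its kernel. Condition on the history before epoch $j$, including the hidden states, and on $a_j$ and $b_j$. \thmref{thm:est} holds from every initial state and for all $y'$ at once, so it applies however $y_j(b_j)$ depends on $y_j(a_j)$. Every estimate lies in $[-G,G]$, and $G^2/n\le G/D$. Hence
\begin{equation}\label{eq:moment}
\E\bigl[\Ind{j\text{ is a probe}}\,e_j(g^{a_j})^2\bigr]~\le~\frac G2\left(\frac2D+\E[d_j^2]\right).
\end{equation}

The function $v\mapsto\exp\bigl(-v^2/(2G^2)\bigr)$ is concave on $[-G,G]$. So a probe with $a_j=x$ multiplies the total unnormalized weight kept for $x$ by at most $\exp\bigl(-\ehat_j^{\,2}/(2G^2)\bigr)$. This total starts at $|\Gcal|$ and is never smaller than the weight of $g^x$. Taking logarithms and summing over $x$,
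\[
\sum_{\text{probes }j}\ehat_j^{\,2}~\le~\sum_{\text{probes }j}e_j(g^{a_j})^2+2KG^2\ln|\Gcal|~.
\]
Together with \eqref{eq:moment}, this gives
\begin{equation}\label{eq:variance}
\E\sum_{\text{probes }j}\ehat_j^{\,2}~\le~\frac{GJ}{D}+\frac G2\sum_{j=1}^J\E[d_j^2]+2KG^2\ln|\Gcal|~.
\end{equation}

\medskip\noindent\emph{The regret of $p_j$.} We include the usual log-barrier argument, since our estimates can be negative. Let $u$ be a distribution with positive entries. Put $z_x=\eta\,p_j(x)\lhat_j(x)$ and $v_x=p_{j+1}(x)/p_j(x)$. The first-order condition for $p_{j+1}$ gives
\[
\eta\langle p_j-u,\lhat_j\rangle~\le~\Psi(u,p_j)-\Psi(u,p_{j+1})+\sum_x\bigl((1+z_x)(1-v_x)+\ln v_x\bigr)~.
\]
We have $|z_x|\le2\eta G\le\frac12$. The term for $x$ is largest at $v_x=1/(1+z_x)$, where it equals $z_x-\ln(1+z_x)\le z_x^2$. Moreover, $\sum_xz_x^2$ equals $4\eta^2\ehat_j^{\,2}$ in a probe and zero otherwise.

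Condition on all losses, and let $x^*$ be the best action in hindsight. Let $u$ put mass $1-1/J$ on $x^*$ and spread the remaining mass evenly over all $K$ actions. Then $\Psi(u,p_1)\le K\ln J$ and $\sum_j\bigl(\langle u,\bar y_j\rangle-\bar y_j(x^*)\bigr)\le1$.

Every $g\in\Gcal$ is a decomposition of the average, and the weights that define $\ehat_j$ do not depend on $\tau$. So, given the past and $a_j,b_j$, the estimate $\ehat_j$ has mean $\bar y_j(b_j)-\bar y_j(a_j)$. Given the past, $\lhat_j(x)$ therefore has mean $\bar y_j(x)-\langle p_j,\bar y_j\rangle$, and $\langle p_j-u,\lhat_j\rangle$ has mean $\langle p_j-u,\bar y_j\rangle$. Summing over epochs and averaging over the losses,
\begin{equation}\label{eq:omd}
\E\sum_{j=1}^J\bigl(\langle p_j,\bar y_j\rangle-\bar y_j(x^*)\bigr)~\le~1+\frac{K\ln J}{\eta}+4\eta\;\E\sum_{\text{probes }j}\ehat_j^{\,2}~.
\end{equation}

\medskip\noindent\emph{Conclusion.} Combine \eqref{eq:epoch}, \eqref{eq:variance} and \eqref{eq:omd}, and add $D^3$ for the rounds after the last epoch. Since $4\eta D^3=D/(4G)$, the terms in $\E[d_j^2]$ cancel, and we are left with
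\[
\E[R_T]~\le~5J+2D^3+16\,GKD^5\ln J+\tfrac12\,GKD\ln|\Gcal|~.
\]
By the choice of $D$, we have $J\le256KD^5$ and $KD^5\le K^{3/8}T^{5/8}$. Finally, $G=\Ocal(T^{\delta/4}\log T)$ and $\ln|\Gcal|=\Ocal(\log T)$. Hence $\E[R_T]=\Ocal\bigl(K^{3/8}T^{5/8+\delta}\bigr)$. \hfill$\Box$

\end{document}
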